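\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{a4wide}
\usepackage{amsmath,amsthm,amssymb}

\begin{document}

\begin{center}
{\large \textbf{UNIVERSALITY AND UNDECIDABILITY RESULTS FOR APPROXIMATION BY
NEURAL NETWORKS WITH THREE WEIGHT DIRECTIONS}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\textbf{Abstract.} We consider single hidden layer neural networks with
weights on the three lines spanned by $(1,0)$, $(0,1)$ and $(1,t)$. For a
finite union $X$ of plane segments with algebraic endpoints, let $D(X)$ be
the set of those $t\in [1,2]$ for which these networks are dense in $C(X)$.
We prove that the sets $D(X)$ are exactly the effective $G_{\delta }$ subsets
of $[1,2]$. For instance, on one such $X$ density holds if and only if $t$ is
transcendental, and on another it holds only for $t=\pi /2$. We also prove
that for any three or more pairwise independent rational directions, density
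on finite unions of segments with integer endpoints is a $\Pi _{2}^{0}$%
-complete problem, and that exact representation and interpolation by ridge
functions on such sets are undecidable.

\bigskip

\begin{center}
{\large \textbf{1. Introduction}}
\end{center}

A basic question about any neural network model is whether it can approximate
every continuous function on a given domain. A network with one hidden layer
of $r$ units computes a function
\begin{equation}
\sum_{i=1}^{r}c_{i}\sigma (\mathbf{w}^{i}\cdot \mathbf{x}-\theta _{i}),\qquad
\mathbf{x}\in \mathbb{R}^{d},  \tag{1.1}
\end{equation}
with weights $\mathbf{w}^{i}$, thresholds $\theta _{i}$ and a continuous
activation function $\sigma $. If $r$ and all the parameters are free, the
domain plays no role. By the theorem of Leshno, Lin, Pinkus and Schocken
\cite{LLPS}, the functions (1.1) are dense in $C(X)$ for every compact $X$ as
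soon as $\sigma $ is not a polynomial.

When the weights are confined to $k$ lines, with directions $\mathbf{a}%
^{1},...,\mathbf{a}^{k}$, everything depends on $X$. This model was studied
by Ismailov \cite{I1}. Ismailov and Savas \cite{IS} showed that density holds
precisely when $X$ carries no nonzero measure whose projections in all the $k$
directions vanish. For $k=2$, the lightning bolt principle of Marshall and
O'Farrell \cite{M} expresses this condition through sequences of points of $X$%
. For $k>2$, the description of such measures is left open in \cite{IS}, even
for the coordinate directions. Several neighbouring problems about sums of
ridge functions $\sum g_{i}(\mathbf{a}^{i}\cdot \mathbf{x})$ also become
harder at $k=3$. Exact representation of all continuous functions is
characterized in terms of measures, and Sternfeld \cite{St} showed that
finitely supported measures no longer suffice. Interpolation of arbitrary
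data is equivalent to the absence of so-called closed paths \cite{BP,I2}, but
this criterion does not say how to find out whether an infinite set contains
one; compare \cite[Problem 5]{Sk}. The Diliberto--Straus algorithm for best
uniform approximation fails as well (see \cite{I3,Pinkus}).

The purpose of this paper is to determine which density conditions can
actually occur on very simple domains, namely on finite unions of segments.
It is classical that the answer may depend on arithmetic properties of the
directions (see John \cite{J}). On a circle, for example, two directions give
density if and only if their angle is an irrational multiple of $\pi $. We
take the directions $(1,0),(0,1),(1,t)$. The very definition of density shows
that the set of good slopes $t$ is an effective $G_{\delta }$ set. Our main
result (Theorem 2.5) says that on the interval $[1,2]$ there is no other
restriction: every such set is the set of good slopes for some finite union
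of segments, which moreover has no closed paths. We then show (Theorem 2.6
and Corollary 2.7) that for every $k\geq 3$ no algorithm decides density,
representation or interpolation on finite unions of segments, and none
computes the error of approximation. This covers sums $%
g_{1}(x_{1})+g_{2}(x_{2})+g_{3}(x_{3})$. Criteria that involve infinite
processes, as the lightning bolt principle does, are not excluded. But no
criterion can always certify density by finite data, and none can always
certify its failure.

The proof shows that three projections can impose any finite system of linear
functional equations of a certain kind, and that one such system can impose
an infinite computable list of linear relations on Fourier coefficients. In
the second step we store the registers of a machine as exponents of primes,
an idea of Minsky \cite{Mi} that Conway \cite{Co} applied to Collatz-type
maps. The translation of such a map into a functional equation, by letting it
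act on the indices of a series, goes back to Berg and Meinardus \cite{BM}.
Theorems in which computability is the only restriction have a well-known
model in the work of Hochman and Meyerovitch \cite{HM} on symbolic dynamics.
Undecidability results for nonlinear difference equations can be found in
\cite{PSW}. We know of no earlier result of either type for ridge functions
with fixed directions.

\bigskip

\begin{center}
{\large \textbf{2. Universality and undecidability results}}
\end{center}

Throughout, $\Theta $ is an open interval and $\sigma \in C(\mathbb{R})$ is
not a polynomial on $-\Theta $. Given directions $\mathbf{a}^{1},...,\mathbf{a%
}^{k}$, let $W$ be the union of the lines they span, and put
\begin{equation*}
\mathcal{M}=\mathrm{span}\{\sigma (\mathbf{w}\cdot \mathbf{x}-\theta ):%
\mathbf{w}\in W,\ \theta \in \Theta \},\qquad \mathcal{R}=\Big\{%
\sum_{i=1}^{k}g_{i}(\mathbf{a}^{i}\cdot \mathbf{x}):g_{i}\in C(\mathbb{R})%
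\Big\}.
\end{equation*}
We regard both as subspaces of $C(X)$. Measures are finite real Borel
measures with the total variation norm, and $\alpha _{\ast }\mu $ is the
image of $\mu $ under a map $\alpha $. The \textit{projections} of $\mu $ are
its images under the maps $\mathbf{x}\mapsto \mathbf{a}^{i}\cdot \mathbf{x}$.
The annihilator $\mathcal{R}^{\perp }$ consists of the measures on $X$ all of
whose projections vanish. A \textit{closed path} is the support of a nonzero
finitely supported measure in $\mathcal{R}^{\perp }$. We use the following
result of \cite[Lemma 2.1 and Theorem 2.4]{IS}; the univariate density
theorem behind it is in \cite[Section 3]{P99}.

\bigskip

\textbf{Proposition 2.1.} \textit{For a compact set $X$, the conditions $%
\overline{\mathcal{M}}=C(X)$, $\overline{\mathcal{R}}=C(X)$ and $\mathcal{R}%
^{\perp }=\{0\}$ are equivalent.}

\bigskip

Until Theorem 2.6 the directions are $(1,0),(0,1),(1,t)$ with $t\in [1,2]$.
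We write $\mathcal{M}_{t}$, $\mathcal{R}_{t}$ and $\ell _{t}(x,y)=x+ty$, and
put
\begin{equation*}
D(X)=\{t\in [1,2]:\overline{\mathcal{M}_{t}}=C(X)\}.
\end{equation*}
Let $\mathbb{K}$ be $\mathbb{Q}$ or $\mathbb{Q}(\sqrt{2})$. A \textit{%
polygonal set} is a finite union of closed segments. It is \textit{over} $%
\mathbb{K}$ if the endpoints have coordinates in $\mathbb{K}$. The words
``one can construct'' always refer to an algorithm.

We begin by turning equations into polygonal sets. Let $M_{0}$ be the space
of measures on $[0,1]$ with total mass zero. A \textit{measure system} over $%
\mathbb{K}$ has finitely many unknowns $\nu _{j}\in M_{0}$ and finitely many
equations
\begin{equation}
E_{2i-1}+\tau _{\ast }E_{2i}=0,\qquad \tau (x)=x-t/2.  \tag{2.1}
\end{equation}
Here each $E_{l}$ is a finite, possibly empty, sum of terms $\pm \alpha
_{\ast }\nu _{j}$, where the $\alpha $ are increasing affine maps with
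coefficients in $\mathbb{K}$. A solution is \textit{discrete} if every $\nu
_{j}$ has finite support. A system is \textit{stable} at $t$ if, for
arbitrary values of the unknowns, the sum of their norms is at most a
constant times the sum of the norms of the left-hand sides. We say that $%
X\subset \mathbb{R}^{2}$ \textit{represents} a system if for every $t\in
[1,2]$ the following two statements hold.

\smallskip

(R1) There is a linear bijection between the solutions and $\mathcal{R}%
_{t}^{\perp }$, under which the discrete solutions correspond to the finitely
supported measures.

(R2) If the system is stable at $t$, then $\mathcal{R}_{t}=C(X)$.

\smallskip

\noindent Note that a single set $X$ has to serve for all $t$.

\bigskip

\textbf{Lemma 2.2.} \textit{For every measure system over $\mathbb{K}$ one
can construct a polygonal set over $\mathbb{K}$ that represents it.}

\begin{proof}
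Add the equations $\nu _{j}-\nu _{j}=0$. Then, whenever an unknown $\nu _{j}$
is repeated within one $E_{l}$, replace the repetition by a new unknown $\nu
^{\prime }$ and add the equation $\nu ^{\prime }-\nu _{j}=0$. This preserves
solutions, discreteness and stability. So we may assume that each unknown
occurs at least twice in the system and at most once in each $E_{l}$.

Number all the terms by $s=1,...,N$. Let term $s$ be $\kappa _{s}(\alpha
_{s})_{\ast }\nu _{j(s)}$, with $\kappa _{s}=\pm 1$, and let it belong to $%
E_{l(s)}$. For each unknown, arrange the terms containing it in a cycle, and
let $s^{+}$ be the successor of $s$. Then $l(s^{+})\neq l(s)$. Choose an
integer $r\geq 2$ such that $I=[-r,r]$ contains every $\alpha _{s}([0,1])$,
and put
\begin{equation*}
h_{s}=10^{s}r,\qquad J_{s}=[h_{s}/2,3h_{s}],\qquad J=[5r,3h_{N}],\qquad
R=4h_{N}.
\end{equation*}
The intervals $J_{s}$ are pairwise disjoint and lie in $J$, which is disjoint
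from $I$. We use the following \textit{blocks}, each consisting of a first
and a second segment:
\begin{align*}
A_{s}& =\{(\alpha _{s}(u),u):0\leq u\leq 1\}\ \cup \ (J_{s}\times
\{-h_{s}\}), \\
B& =(J\times \{0\})\ \cup \ (\{-4r\}\times [1,R]), \\
Z_{\gamma }& =(I\times \{-\gamma \})\ \cup \ (\{-3r\}\times [1,R]),\qquad
\gamma \in \{0,1/2\}.
\end{align*}
They lie in $[-R,R]^{2}$, and the two segments of a block are disjoint. The
function $\ell _{t}$ is injective on each segment, and every value it takes
on the first segment of a block is also taken on the second. Indeed, the
variable coordinate of the matching point is, respectively,
\begin{equation*}
\alpha _{s}(u)+tu+th_{s}\in J_{s},\qquad (x+4r)/t\in [1,R],\qquad
(x+3r)/t-\gamma \in [1,R].
\end{equation*}

We place the blocks in a table with two columns, $(l,+1)$ and $(l,-1)$, for
each $E_{l}$. There are three kinds of rows.

(a) There is a row $\rho _{s}$ for each term $s$. We put one copy $%
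A_{s}^{\prime }$ of $A_{s}$ in row $\rho _{s}$ and column $(l(s),\kappa _{s})$%
, and another copy $A_{s}^{\prime \prime }$ in row $\rho _{s^{+}}$ and column
$(l(s),-\kappa _{s})$.

(b) For each $l$ there is a row with copies of $B$ in the two columns $(l,\pm
1)$.

(c) For each equation (2.1) and each sign $\kappa $ there is a row with $%
Z_{0} $ in column $(2i-1,\kappa )$ and $Z_{1/2}$ in column $(2i,\kappa )$.

No cell receives two blocks. Number the rows by $q=1,...,L$ and the columns
by $c=1,2,...$, and translate the block in column $c$ and row $q$ by the
vector $(10^{L+1}cR,10^{q}R)$. Let $X$ be the union of the translated blocks.
Different columns have disjoint $x$-ranges and different rows have disjoint $%
y $-ranges. Different blocks have disjoint $\ell _{t}$-ranges, because the
values of $\ell _{t}$ at two translation vectors differ by more than $6R$.
Hence $\mu \in \mathcal{R}_{t}^{\perp }$ if and only if its $\ell _{t}$%
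-projection vanishes for each block, its $y$-projection for each row, and its
$x$-projection for each column. We analyze these conditions in the
untranslated coordinates.

The block condition says that the second segment carries the negative of the
measure on the first, transported along the level lines of $\ell _{t}$. The
second segment of a copy of $A_{s}$ is the only segment of its row that meets
$y=-h_{s}$. The second segment of $B$ or $Z_{\gamma }$ is the only one of its
column that meets $x=-4r$ or $x=-3r$, respectively. So every segment has
total mass zero, and from now on we may ignore projections that collapse a
segment to a point.

Let $\nu _{s}^{\prime },\nu _{s}^{\prime \prime }\in M_{0}$ be the $y$%
-projections of the measures on the first segments of $A_{s}^{\prime }$ and $%
A_{s}^{\prime \prime }$. The rows (a) say that $\nu _{s}^{\prime \prime }+\nu
_{s^{+}}^{\prime }=0$. The column conditions over $J$ say that the first
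segment of $B$ cancels the second segments of the blocks $A_{s}$ in its
column. The rows (b) say that the two copies of $B$ carry opposite measures.
Since the $J_{s}$ are disjoint, this amounts to $\nu _{s}^{\prime }+\nu
_{s}^{\prime \prime }=0$ for all $s$. Thus there are measures $\nu _{j}\in
M_{0}$ with
\begin{equation*}
\nu _{s}^{\prime }=-\nu _{s}^{\prime \prime }=\nu _{j(s)},\qquad s=1,...,N.
\end{equation*}
The condition for column $(l,\kappa )$ over $I$ now says that the first
segment of its block $Z_{\gamma }$ carries $-\kappa E_{l}$. Finally, $\ell
_{t}(x,-1/2)=\ell _{t}(\tau (x),0)$, so the rows (c) give exactly the
equations (2.1). We have accounted for all the conditions, and the $\nu _{j}$
determine the measure on every segment as a finite signed sum of their affine
images. This proves (R1).

Now let $\mu $ be any measure on $X$, and let $\Delta $ be the sum of the
norms of its three projections. Each relation above was obtained by
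restricting projections to intervals or points, taking affine images, and
adding finitely many times. It therefore holds for $\mu $ up to an error of
norm $O(\Delta )$. Define $\nu _{j}\in M_{0}$ by choosing $s$ with $j(s)=j$
and subtracting from $\nu _{s}^{\prime }$ its total mass, placed at $0$. Then
the left-hand sides of (2.1) have norm $O(\Delta )$, and $\Vert \mu \Vert
=O(\Delta +\sum \Vert \nu _{j}\Vert )$. If the system is stable, we get $%
\Vert \mu \Vert =O(\Delta )$. This means that the adjoint of the operator $%
(g_{1},g_{2},g_{3})\mapsto g_{1}(x)+g_{2}(y)+g_{3}(x+ty)$, defined on
continuous functions on the three projections of $X$, is bounded below. Hence
the operator maps onto $C(X)$ (see \cite[Chapter 4]{R}), and (R2) follows.
\end{proof}

It is more convenient to work with periodic functions. Let $BV$ be the Banach
space of real $1$-periodic functions of bounded variation, identified when
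they agree almost everywhere. The norm is the essential supremum plus the
essential variation on $\mathbb{R}/\mathbb{Z}$. A \textit{periodic system}
over $\mathbb{K}$ has finitely many unknowns $F_{j}\in BV$ and finitely many
equations. Each equation states that a rational linear combination of terms
\begin{equation*}
F_{j}(px+b)\quad (p=1,2,...,\ b\in \mathbb{K})\qquad \text{and}\qquad
F_{j}(x+t/2)
\end{equation*}
vanishes. A solution is called discrete if it consists of step functions.
Stability and representation are defined as before.

\bigskip

\textbf{Lemma 2.3.} \textit{For every periodic system over $\mathbb{K}$ one
can construct a polygonal set over $\mathbb{K}$ that represents it.}

\begin{proof}
Clearing denominators and repeating terms, we make all the coefficients $\pm
1 $. Let $G_{j}$ equal $F_{j}$ on $[0,1]$ and zero elsewhere. In each
equation replace $F_{j}(\cdot )$ by $\sum_{|i|\leq L}G_{j}(\cdot +i)$. If $L$
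is large enough, this does not change the left-hand side on $[0,1]$, for any $%
t\in [1,2]$. The new left-hand side is supported in an interval $[-L^{\prime
},L^{\prime }]$, where the integer $L^{\prime }\geq 2$ is independent of $t$.
The original equation holds if and only if this function equals $H^{-}+H^{+}$%
, where $H^{-}$ and $H^{+}$ are new unknowns of bounded variation supported
in $[-L^{\prime },0]$ and $[1,L^{\prime }]$. The new unknowns are uniquely
determined, and they are step functions if the $F_{j}$ are. Stability is
preserved too: the errors in the new equations, restricted to $[0,1]$, are
the errors in the old ones, so they control the $F_{j}$ and then also the $%
H^{\pm }$.

After affine changes of variable, all the unknowns are supported in $[0,1]$.
Differentiation maps such functions of bounded variation isomorphically onto $%
M_{0}$, and step functions correspond to finitely supported measures. It
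sends $G\circ \alpha ^{-1}$ to $\alpha _{\ast }(dG)$ for increasing affine $%
\alpha $. A compactly supported function is determined, and bounded in norm,
by its derivative. Since $\tau ^{-1}(x)=x+t/2$, differentiating the equations
gives an equivalent system of the form (2.1), and Lemma 2.2 applies.
\end{proof}

Next we show that periodic systems can compute. Write $e(x)=\exp (2\pi \sqrt{%
-1}\,x)$ and $\widehat{F}(n)=\int_{0}^{1}F(x)e(-nx)\,dx$. For a prime $p$ and
for $\gamma \in \{\pm t/2,\pm \sqrt{2}\}$ define
\begin{gather*}
U_{p}F(x)=F(px),\qquad V_{p}F(x)=\frac{1}{p}\sum_{i=0}^{p-1}F\Big(\frac{x+i}{p%
}\Big), \\
P_{p}F=F-U_{p}V_{p}F,\qquad T_{\gamma }F(x)=F(x+\gamma ).
\end{gather*}
Their norms on $BV$ are at most $p,1,2,1$, respectively, and they preserve
step functions. We have
\begin{equation}
\begin{gathered}
\widehat{V_{p}F}(n)=\widehat{F}(pn),\qquad \widehat{T_{\gamma }F}(n)=e(n\gamma )\widehat{F}(n),\\
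\widehat{U_{p}F}(n)+\widehat{P_{p}G}(n)=
\begin{cases}
\widehat{F}(n/p), & p\mid n, \\
\widehat{G}(n), & p\nmid n.
\end{cases}
\end{gathered}
\tag{2.2}
\end{equation}
In particular, $P_{p}$ deletes the frequencies divisible by $p$, including $0$%
. The relation $G=V_{p}F$ can be written as $pG(px)=\sum_{i}F(x+i/p)$, with
errors of comparable norm, and $G=T_{-t/2}F$ can be written as $G(x+t/2)=F(x)$%
. Consequently any finite linear system formed from these operators with
rational coefficients becomes a periodic system once we introduce unknowns
for the intermediate results. This preserves solutions, discreteness and
stability.

A \textit{program} has finitely many states $q$, one of them initial, and
acts on a nonzero integer $n$. Each state carries one of the instructions
below. Next to each instruction we write an equation, in which $F\in BV$ is a
given function.

\begin{center}
\begin{tabular}{lll}
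1. & multiply $n$ by $p$, go to $q^{\prime }$ & $F_{q}=\varepsilon
V_{p}F_{q^{\prime }}$ \\
2. & if $p\mid n$, divide by $p$, go to $q^{\prime }$; else go to $q^{\prime
\prime }$ & $F_{q}=\varepsilon (U_{p}F_{q^{\prime }}+P_{p}F_{q^{\prime \prime
}})$ \\
3. & record a factor $c\in \{0,1,-1\}$, go to $q^{\prime }$ & $%
F_{q}=\varepsilon cF_{q^{\prime }}$ \\
4. & record the factor $e(n\gamma )$, go to $q^{\prime }$ & $%
F_{q}=\varepsilon T_{\gamma }F_{q^{\prime }}$ \\
5. & split into two runs, going to $q^{\prime }$ and $q^{\prime \prime }$ & $%
F_{q}=\varepsilon (F_{q^{\prime }}+F_{q^{\prime \prime }})$ \\
6. & halt & $F_{q}=F$%
\end{tabular}
\end{center}

\noindent We regard the exponents of primes in $n$ as registers. Instructions
1 and 2 are then those of a register machine. By \cite[Chapters 11 and 14]{Mi}%
, they suffice to evaluate any partial computable function of the registers,
using finitely many work registers that are empty at the beginning and at the
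end. Instruction 3 with $c=1$ is an idle step.

We take $\varepsilon =1/(4p^{\ast })$, where $p^{\ast }$ is the largest prime
in the program. The right-hand sides then define a contraction in the norm $%
\max_{q}\Vert F_{q}\Vert $. So for every $F$ and $t$ the equations have
exactly one solution. Let $\Phi F$ be its component at the initial state; we
call $\Phi $ the operator of the program. Suppose that on input $n$ there are
finitely many runs and all of them halt. Applying (2.2) at each step gives
\begin{equation}
\widehat{\Phi F}(n)=\sum_{\text{runs}}\varepsilon ^{\text{length}}\,(\text{%
product of the recorded factors})\,\widehat{F}(\text{final integer}).
\tag{2.3}
\end{equation}
If $m$ is divisible by none of the primes of the program, then the runs on
input $mn$ are those on input $n$, with every integer multiplied by $m$.

The following lemma replaces infinitely many relations by finitely many
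equations. Put $\mathcal{N}=\{2^{a}3^{b}:a,b\geq 0\}$. A \textit{form} is a
finite rational linear combination of the formal monomials $z^{u}w^{v}c_{n}$,
where $u,v\in \mathbb{Z}$ and $n\in \mathcal{N}$. Given $t$, $F$ and an
integer $m$, we denote by $\Lambda [m]$ the value of a form $\Lambda $ at
\begin{equation*}
z=e(mt/2),\qquad w=e(m\sqrt{2}),\qquad c_{n}=\widehat{F}(mn).
\end{equation*}

\bigskip

\textbf{Lemma 2.4.} \textit{Let $\Lambda _{0},\Lambda _{1},...$ be a
computable sequence of forms. One can construct a positive multiple $Q$ of $6$
and a periodic system over $\mathbb{Q}(\sqrt{2})$ in which one unknown $F$
determines all the others, with the following property. For every $t$, a
function $F\in BV$ extends to a solution if and only if}

\textit{(i) $\widehat{F}$ vanishes outside $\{mn:m\in \mathbb{Z},\ \gcd
(m,Q)=1,\ n\in \mathcal{N}\}$, and}

\textit{(ii) $\Lambda _{i}[m]=0$ for all $i$ and all integers $m$ coprime to $%
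Q$.}

\noindent \textit{For sequences of forms without $w$, the system can be
constructed over $\mathbb{Q}$.}

\begin{proof}
We build two programs. The first evaluates monomials and the second adds them
up. Both use primes greater than $3$ for their work registers.

Enumerate the monomials as $\omega _{0},\omega _{1},...$, omitting those that
contain $w$ if the forms are without $w$. For any $L\geq 1$, every integer $u$
is a signed sum of distinct numbers $2^{a}$ and $3^{b}$ with $a,b\geq L$. To
see this, write $u=u^{\prime }2^{L}+u^{\prime \prime }3^{L}$, expand $%
|u^{\prime }|$ in base $2$, and expand $u^{\prime \prime }$ in base $3$ with
digits $0,\pm 1$. We apply this to the exponents of $\omega _{0},\omega
_{1},...$ in turn, each time with $L$ larger than all the $a,b$ used before.
In this way we compute, for $\omega _{j}=z^{u}w^{v}c_{n}$, a possibly empty
list $(n_{1},\gamma _{1}),...,(n_{s},\gamma _{s})$ such that
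\begin{equation}
\sum_{h=1}^{s}n_{h}\gamma _{h}=ut/2+v\sqrt{2}\quad \text{identically in }t.
\tag{2.4}
\end{equation}
Here each $\gamma _{h}$ is one of the symbols $\pm t/2,\pm \sqrt{2}$, and we
use $\pm \sqrt{2}$ only if $v\neq 0$. Each $n_{h}>1$ is a power of $2$ or of $%
3$, and no such number occurs twice in the lists taken together.

Consider the chain $6^{j+1},n_{1},...,n_{s},n$. From any member except the
last we can recover $j$ and our place in the chain, by searching through the
lists. Hence there is a program that repeats the following cycle. Using
instructions 1 and 2, it replaces the current member by the next one, empties
its work registers, and remembers in its state what is to be done next. If it
has reached $n_{h}$, it executes instruction 4 with $\gamma _{h}$. If it has
reached the end of the chain, it halts. By (2.3) and (2.4), the operator $%
\Phi $ of this program satisfies
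\begin{equation}
\widehat{\Phi F}(6^{j+1}m)=\lambda _{j}\,\omega _{j}[m]  \tag{2.5}
\end{equation}
for all $m$ divisible by none of its primes. The number $\lambda _{j}$ is a
power of $\varepsilon $. It does not depend on $m$, $t$ or $F$, and it can be
computed from $j$ by running the program.

Since the $\lambda _{j}$ are computable positive rationals, we can compute
from $i$ an expression of a positive integer multiple of $\Lambda _{i}$ as a
sum $\sum_{h=1}^{s}\kappa _{h}\lambda _{j_{h}}\omega _{j_{h}}$ with $\kappa
_{h}=\pm 1$. Repetitions are allowed, and so is $s=0$. On input $2^{i}$, the
second program moves $i$ to a work register and makes one pass for each $%
h=1,...,s$. In pass $h$ it computes $j_{h}+1$ and $\kappa _{h}$ using only
work registers, and then splits into two runs. One run \textit{selects} $h$:
it records $\kappa _{h}$ and counts the register holding $j_{h}+1$ down to
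zero, multiplying the integer by $2$ and by $3$ at each count. The other run
does the same with the recording and the multiplications replaced by idle
steps. After the last pass the program empties its work registers, records $1$
if exactly one index was selected and $0$ otherwise, and halts. Whether zero,
one or more indices have been selected is remembered in the state.

The work registers evolve in the same way in all runs, so all runs have the
same length. The run that selects only $h$ ends at $6^{j_{h}+1}$ with the
factor $\kappa _{h}$. Let $\Psi $ be the operator of the second program. By
(2.3) and (2.5),
\begin{equation}
\widehat{\Psi \Phi F}(2^{i}m)=\beta _{i}\,\Lambda _{i}[m]\quad \text{with }%
\beta _{i}>0,  \tag{2.6}
\end{equation}
for all $m$ coprime to $Q$, where $Q$ is $6$ times the product of all the
work primes of the two programs. Let $P$ be the product of the operators $%
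P_{p}$ over these work primes. Our system consists of the equations that
define $\Phi F$ and $\Psi \Phi F$, together with
\begin{equation*}
F=PF,\qquad P_{3}P\,\Psi \Phi F=0.
\end{equation*}
The first of these is (i). By (2.6), the second is (ii).
\end{proof}

We can now prove the main result. A set $S\subset [1,2]$ is an \textit{%
effective $G_{\delta }$ set} if
\begin{equation}
S=[1,2]\cap \bigcap_{a=0}^{\infty }O_{a},\qquad O_{a}=\bigcup_{j=0}^{\infty
}I_{a,j},  \tag{2.7}
\end{equation}
where the $I_{a,j}$ are open intervals, possibly empty, whose rational
endpoints are computable from $a$ and $j$.

\bigskip

\textbf{Theorem 2.5.} \textit{Let $S\subset [1,2]$. There is a polygonal set $%
X\subset \mathbb{R}^{2}$ with algebraic endpoints such that $D(X)=S$ if and
only if $S$ is an effective $G_{\delta }$ set. In that case one can construct
$X$ from a description (2.7) so that it is over $\mathbb{Q}(\sqrt{2})$ and
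contains no closed path for any $t\in [1,2]$.}

\begin{proof}
\textbf{Sufficiency.} Consider the compact sets
\begin{equation*}
K_{a}=\{(\cos \pi s,\ \cos (2\pi \sqrt{2})):s\in [1,2]\setminus
O_{a}\}\subset [-1,1]^{2}.
\end{equation*}
Uniformly in $a$, we can enumerate the open discs with rational radius and
rational centre in $[-1,1]^{2}$ whose closures miss $K_{a}$. Indeed, a closed
disc misses $K_{a}$ if and only if $[1,2]$ is covered by $O_{a}$ and the set
of those $s$ for which $(\cos \pi s,\cos (2\pi \sqrt{2}))$ lies outside the
disc. Both sets are unions of enumerable families of rational intervals, so
by compactness such a covering is detected in finite time. We pad the
enumeration with empty discs of radius zero and repeat every disc infinitely
often. If the $j$-th disc ($j\geq 1$) has centre $\mathbf{c}$ and radius $%
\rho $, put
\begin{equation*}
q_{a,j}(\mathbf{p})=1+\frac{\rho ^{2}-|\mathbf{p}-\mathbf{c}|^{2}}{8}.
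\end{equation*}
This polynomial has rational coefficients, is nonnegative on $[-1,1]^{2}$,
and exceeds $1$ exactly on the disc. Therefore the polynomials $%
H_{a,j}=6^{-j}q_{a,j}^{\,j^{2}}$ satisfy
\begin{equation}
0\leq H_{a,j}\leq 6^{-j}\ \text{ on }K_{a},\qquad \sup_{j}H_{a,j}=\infty \
\text{ on }[-1,1]^{2}\setminus K_{a}.  \tag{2.8}
\end{equation}

Apply Lemma 2.4 to the forms
\begin{equation*}
c_{2^{a}3^{j}}-H_{a,j}\Big(\frac{z+z^{-1}}{2},\frac{w+w^{-1}}{2}\Big)%
c_{2^{a}},\qquad a\geq 0,\ j\geq 1,
\end{equation*}
and let $X$ be the set given by Lemma 2.3. Condition (ii) reads
\begin{equation}
\widehat{F}(2^{a}3^{j}m)=H_{a,j}(\mathbf{p}_{m})\,\widehat{F}(2^{a}m),\qquad
\mathbf{p}_{m}=(\cos \pi mt,\ \cos (2\pi m\sqrt{2})).  \tag{2.9}
\end{equation}
By Proposition 2.1 and (R1), $t\in D(X)$ if and only if $F=0$ is the only
function in $BV$ that satisfies (i) and (2.9) for all $m$ coprime to $Q$.

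Let $F$ be such a function. Its Fourier coefficients are bounded. So if $%
\mathbf{p}_{m}\notin K_{a}$, then (2.8) and (2.9) force $\widehat{F}%
(2^{a}m)=0 $, and hence $\widehat{F}(2^{a}3^{j}m)=0$ for all $j$. Since $%
\sqrt{2}$ is irrational, $\mathbf{p}_{m}\notin K_{a}$ whenever $m\neq \pm 1$.
Thus, for every $t$,
\begin{equation}
\widehat{F}(n)=0\quad \text{unless }|n|\in \mathcal{N}.  \tag{2.10}
\end{equation}
Since $\cos \pi s$ is injective on $[1,2]$, the point $\mathbf{p}_{1}=\mathbf{%
p}_{-1}$ belongs to $K_{a}$ if and only if $t\notin O_{a}$. If $t\in S$, we
conclude that $F=0$. If $t\notin S$, choose $a$ with $t\notin O_{a}$ and put
\begin{equation*}
F(x)=\cos (2\pi 2^{a}x)+\sum_{j=1}^{\infty }H_{a,j}(\mathbf{p}_{1})\cos (2\pi
2^{a}3^{j}x).
\end{equation*}
By (2.8) the differentiated series converges uniformly, so $F\in BV$. This
function is nonzero and satisfies (i) and (2.9). We have proved that $D(X)=S$.

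Suppose that $X$ contains a closed path for some $t$. By (R1), some nonzero
step function $F$ then satisfies (2.10). Let it have jumps $d_{1},...,d_{s}$
at distinct points $x_{1},...,x_{s}$ of $\mathbb{R}/\mathbb{Z}$. Then $%
\sum_{h}d_{h}e(-nx_{h})=0$ for all positive $n\notin \mathcal{N}$. The set $%
\mathcal{N}$ has arbitrarily long gaps, so this holds for $s$ consecutive
values of $n$, and the Vandermonde determinant shows that all $d_{h}=0$.
Hence $F$ is constant. But $\widehat{F}(0)=0$, a contradiction.

\medskip

\textbf{Necessity.} By Proposition 2.1 and the Weierstrass theorem, $t\in
D(X) $ if and only if for every monomial $f(x,y)$ and every integer $j\geq 1$
there are polynomials $g_{1},g_{2},g_{3}$ with rational coefficients such
that
\begin{equation}
\max_{(x,y)\in X}|f(x,y)-g_{1}(x)-g_{2}(y)-g_{3}(x+ty)|<1/j.  \tag{2.11}
\end{equation}
The endpoints of $X$ are algebraic, so this maximum can be computed to any
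accuracy at rational $t$, and we can compute a Lipschitz constant for it as a
function of $t\in [1,2]$. Hence, uniformly in $f,j,g_{1},g_{2},g_{3}$, we can
enumerate rational open intervals whose union meets $[1,2]$ exactly in the
set where (2.11) holds. Taking the union over $g_{1},g_{2},g_{3}$ and the
intersection over $f$ and $j$, we obtain a description (2.7).
\end{proof}

\textbf{Examples.}

(1) Enumerate the nonzero polynomials with integer coefficients, and let $%
O_{a}$ be the set where the $a$-th of them does not vanish. We get a
polygonal set on which $\mathcal{M}_{t}$, $t\in [1,2]$, is dense if and only
if $t$ is transcendental.

(2) The sets $\{\pi /2\}$ and $[1,2]\setminus \{\pi /2\}$ are effective $%
G_{\delta }$ sets, and so is the set of Liouville numbers in $[1,2]$. Each of
them equals $D(X)$ for some polygonal $X$. The set of rational numbers in $%
[1,2]$ does not occur, since it is not a $G_{\delta }$ set.

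(3) For $i\geq 1$ and $a\geq 0$, take the open set $\mathbb{R}$ if the $i$-th
Turing machine halts on input $a$, and $\mathbb{R}\setminus \{1+1/i\}$
otherwise. These sets are enumerable as in (2.7). We get one polygonal set on
which $\mathcal{M}_{1+1/i}$ is dense if and only if the $i$-th machine halts
on all inputs.

\bigskip

We now fix the directions and let $X$ vary. A problem belongs to the class $%
\Pi _{2}^{0}$ if it can be stated as ``for all $a$ there is $j$ such that
...'' with a decidable condition. It is $\Pi _{2}^{0}$\textit{-complete} if,
in addition, every problem of this class reduces to it by a computable map.
We need two standard facts (see \cite{Ro}). First, the problem whether a
machine halts on all inputs is $\Pi _{2}^{0}$-complete. Second, no algorithm
that always terminates can accept all the register machines that answer
``yes'' on empty input and reject all those that answer ``no''.

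\bigskip

\textbf{Theorem 2.6.} \textit{Fix $k\geq 3$ pairwise linearly independent
directions $\mathbf{a}^{1},...,\mathbf{a}^{k}\in \mathbb{Q}^{d}$, and take as
inputs the polygonal sets $X\subset \mathbb{R}^{d}$ with integer endpoints.}

\textit{1) The problem whether $\overline{\mathcal{M}}=C(X)$ is $\Pi _{2}^{0}$%
-complete.}

\textit{2) No algorithm that always terminates accepts every $X$ with $%
\mathcal{R}=C(X)$ and rejects every $X$ that contains a closed path. In
particular, both of these properties are undecidable.}

\begin{proof}
Density belongs to $\Pi _{2}^{0}$ by the argument used for (2.11). Dilations
preserve all the properties in question, so it suffices to construct sets
with rational endpoints. We first treat the directions $(1,0),(0,1),(1,1)$.

1) Given a machine, consider the following forms, for $a\geq 0$ and $j\geq 1$.
Take $c_{2^{a}3^{j}}$ always. Take also $c_{2^{a}}$ if the machine halts on
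input $a$ within $j$ steps, and the zero form otherwise. Lemmas 2.4 and 2.3
give a polygonal set over $\mathbb{Q}$. If the machine halts on all inputs,
then (i) and (ii) force $F=0$. If it does not halt on $a$, then $F(x)=\cos
(2\pi 2^{a}x)$ satisfies (i) and (ii). Thus density holds if and only if the
machine halts on all inputs.

2) Take a program with instructions 1 and 2 and two halting states, ``yes''
and ``no'', started at $n=1$. This time we write equations that follow the
computation forwards. To a transition $q^{\prime }\rightarrow q$ attach the
operator $L_{q^{\prime }\rightarrow q}=U_{p}$, $V_{p}$ or $P_{p}$, according
as it is a multiplication by $p$, a division by $p$, or a failed test for
divisibility by $p$. Let $P$ be the product of the $P_{p}$ over all the
primes of the program. Consider the system
\begin{equation}
G_{q}=\chi _{q}F+\varepsilon \sum_{q^{\prime }\rightarrow q}L_{q^{\prime
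}\rightarrow q}G_{q^{\prime }}\quad \text{for all }q,\qquad F=PF,\qquad G_{%
\mathrm{yes}}=0,  \tag{2.12}
\end{equation}
where $\chi _{q}$ is $1$ for the initial state and $0$ otherwise. Let $X$ be
a polygonal set over $\mathbb{Q}$ that represents it.

With $\varepsilon =1/(4p^{\ast })$, the first group of equations is given by
a contraction in the norm $\sum_{q}\Vert G_{q}\Vert $, and so it is solved by
a Neumann series. Suppose that $F=PF$, and let $G(x)=F(nx)$. If $p\mid n$,
then $V_{p}G(x)=F(nx/p)$ and $P_{p}G=0$. If $p\nmid n$, then $V_{p}G=0$ and $%
P_{p}G=G$. So if the program is in state $q_{j}$ with the integer $n_{j}$
after $j$ steps, the $j$-th term of the series is $\varepsilon ^{j}F(n_{j}x)$%
, placed at $q_{j}$. The series terminates if the program halts.

Suppose that the answer is ``no''. Let $F$ be the result of applying $P$ to
the periodic indicator of $[0,1/2]$. It is a step function with $\widehat{F}%
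(1)\neq 0$, and it gives a nonzero discrete solution of (2.12). By (R1), $X$
contains a closed path.

Suppose that the answer is ``yes'', reached after $j$ steps. Let the
equations (2.12) hold up to errors of norm at most $\Delta $. Replace $F$ by $%
PF$, and replace the $G_{q}$ by the corresponding exact solution of the first
group. This changes all the unknowns by $O(\Delta )$. Afterwards $G_{\mathrm{%
yes}}(x)=\varepsilon ^{j}(PF)(n_{j}x)$, so $\Vert PF\Vert =O(\Delta )$, and
therefore all the unknowns are $O(\Delta )$. The system is stable, and $%
\mathcal{R}=C(X)$ by (R2). This proves 2) for our three directions.

In the general case, choose a rational two-dimensional subspace on which the
functionals $\mathbf{a}^{i}\cdot \mathbf{x}$ remain pairwise independent. In
suitable rational coordinates on it, the first three are nonzero multiples of
$x$, $y$ and $x+y$. This settles $k=3$. We add the other directions one at a
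time, staying in this subspace. Let $X$ be a set constructed for the first $%
k-1$ directions. Choose a rational vector $\mathbf{v}$ in the subspace with $%
\mathbf{a}^{k}\cdot \mathbf{v}=0$, so long that $X$ and $X+\mathbf{v}$ have
disjoint projections in each of the first $k-1$ directions. Put $X^{\prime
}=X\cup (X+\mathbf{v})$. The functions $g_{1},...,g_{k-1}$ can be chosen
independently for the two copies, so density and exact representation pass
from $X$ to $X^{\prime }$. On the other hand, if a nonzero measure $\mu $ on $%
X$ has zero projections in the first $k-1$ directions, then $\mu $ minus its
translate by $\mathbf{v}$ is nonzero and has zero projections in all $k$
directions. So failure of density and existence of closed paths also pass
from $X$ to $X^{\prime }$.
\end{proof}

\textbf{Corollary 2.7.} \textit{Keep the directions and inputs of Theorem 2.6.}

\textit{1) Neither the sets on which $\mathcal{M}$ is dense nor those on
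which it is not dense can be listed by an algorithm.}

\textit{2) No algorithm computes, from $X$, a monomial $f$ and a positive
integer $j$, the error $\inf_{h\in \mathcal{M}}\Vert f-h\Vert _{C(X)}$ to
within $1/j$.}

\begin{proof}
A $\Pi _{2}^{0}$-complete set is not computably enumerable, and neither is
its complement. This gives 1). If the errors were computable, we could list
the sets without density by searching for a monomial with positive error.
\end{proof}

\textbf{Remark.} The number $\sqrt{2}$ serves only to exclude the factors $%
m\neq \pm 1$ in (2.9), and sometimes it is not needed. In Example (1), for
instance, one can drop the second coordinate of $K_{a}$ and $\mathbf{p}_{m}$,
because $t$ is transcendental if and only if $\pm mt+2l$ is, for integers $%
m\neq 0$ and $l$. That density set is therefore attained with integer
endpoints. We do not know whether this is possible for every effective $%
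G_{\delta }$ set. Nor do we know whether density on polygonal sets is
decidable for two directions. Our construction depends on the slanted
segments of the blocks $A_{s}$, each of which enters three different
equations, and this cannot happen when $k=2$.

\end{document}
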